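# Window-Expanding Positive and Unlabeled Learning: Sequence Taggers from Distant Supervision in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distant supervision for named entity recognition leaves many mentions unmarked. Positive and unlabeled (PU) learning corrects for this one token at a time, and its usual guarantees concern an exact risk minimizer. We ask whether a sequence tagger can be learned *efficiently* from such data. We present **W**indow-**E**xpanding **PU** learning (WEPU), which properly learns every linear-chain tagger of fixed order, under every sentence distribution and with no margin assumption. Its running time is polynomial whenever the mention length and the inverse coverage are at most polylogarithmic, and quasi-polynomial in general. It also tolerates random false positives and wrong types. We then prove that token-level learning cannot match this. Under the Learning with Errors assumption, no efficient algorithm learns second-order taggers better than chance from independently sampled tokens, even fully labeled ones. An unconditional exponential lower bound holds for token-level statistical queries.

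**Keywords:** Named Entity Recognition, Distantly Supervised Learning, Positive and Unlabeled Learning, Computational Learning Theory

## 1 Introduction

In distantly supervised named entity recognition (DS-NER), a dictionary takes the place of the human annotator. Mentions missing from the dictionary receive the same tag as ordinary words. The central question is whether this cheap annotation can replace a complete one.

Zhang, Cen and Zhang [1] approach the question through multi-class PU learning. Their estimator, CMPU, combines risks computed on positive and on unlabeled tokens, and they bound the estimation error of its minimizer. They also observe that NER is normally posed as sequence labeling. Their analysis, however, treats tokens as independent and assumes that the minimizer can be found.

These simplifications matter already for the classical sequence model, a linear score maximized by the Viterbi algorithm. This is the prediction rule of conditional random fields (CRFs) [2] and of the structured perceptron [3]. With complete annotation it can be learned by linear programming. With incomplete annotation there are two standard routes, and both take exponential time in the worst case. One estimates the feature vector of the true labeling without bias, and pays polynomially in the inverse margin. The other inverts the annotation process on whole sentences, and pays exponentially in the number of mentions.

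Our contributions are the following.

- **An efficient learner.** WEPU needs neither a margin nor an assumption on the sentence distribution. It returns a tagger of the same form as the target that labels whole sentences correctly with probability $1-\varepsilon$ (Theorem 3.1). For bounded mention length and constant coverage, the exponent of its running time depends only on the order of the tagger.
- **Robustness.** The same theorem covers every known invertible tag-confusion matrix. It thus extends to sequences the theorem of Blum, Frieze, Kannan and Vempala [4] on halfspaces with random label noise. For missing mentions with a fixed set of entity types, no class priors are needed (Corollary 3.1).
- **A barrier for token-level learning.** In the sampling model of [1], learning second-order taggers is cryptographically hard, whatever estimator or network is used (Theorem 3.2). Incompletely annotated sentences can therefore be computationally more useful than perfectly annotated tokens.

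## 2 Related Work

### 2.1 Distantly Supervised NER

Token-level PU risks were brought to DS-NER by Peng et al. [5] and extended to several classes in [6, 1]. Another line of work trains sequence models on the labelings compatible with a partial annotation [7, 8]. Effland and Collins [9] prove consistency for such an objective with an added entity-ratio term, and Cabannes et al. [10] give rates for structured prediction from partial labels. These guarantees are statistical.

The closest algorithmic work is that of Raghunathan et al. [11]. They estimate the sufficient statistics of a CRF from indirect supervision and then solve a convex problem. This is the first route above: turning it into a bound on tagging error costs a polynomial in the norm of the weights, which can be exponential in their bit length. To our knowledge, no margin-free polynomial-time guarantee was known for linear-chain taggers with missing mentions or noisy tags.

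### 2.2 PU Learning

Unbiased and non-negative PU risks were developed in [12, 13]. Denis [14] related efficient PU learning to the statistical query model of Kearns [15], in which halfspaces are learnable without a margin [4, 16]. With several classes, known noise can be inverted at a cost governed by the conditioning of the noise matrix [17], and without invertibility three classes can already be hard for statistical queries [18]. For sequences, the noise matrix on whole labelings is exponentially ill-conditioned. This is the obstacle that WEPU removes.

We use several known ideas. Lemma A.1 is the usual unbiased correction [17]. Lemma A.2 adapts the multi-rank rescaled perceptron of Hoberg and Rothvoss [19] and Dadush et al. [20] to inexact expectations. The union bound in Lemma A.4 follows the analysis of convolutional codes [21].

Our lower bound uses Regev's encryption [22], whose decryption by quadratic tests was exploited by Klivans and Sherstov [23]. Hiding all intermediate outputs of a sequential computation is known to make learning hard [24]. Here every position is labeled in a polynomial fraction of the data, so a different argument is required.

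## 3 Methodology

### 3.1 Learning Setup

There are $C$ entity types and $K=2C+1$ tags, forming the set $\mathcal T=\{\mathsf O\}\cup\{\mathsf B_c,\mathsf I_c:c\in[C]\}$. Sentences are padded to length $L$. A labeling $y\in\mathcal T^L$ is *valid* if each $\mathsf I_c$ follows $\mathsf B_c$ or $\mathsf I_c$. A *mention* is a tag $\mathsf B_c$ together with the run of $\mathsf I_c$ after it. We set $y_t=\mathsf O$ for $t\notin[L]$.

Fix an order $r\ge1$ and put $N=L+r$. A sentence $x$ comes with feature vectors $\phi_t(x,y_{t-r},\dots,y_t)\in\mathbb Z^d$. They may depend on the entire sentence, for instance through a frozen encoder. The tagger with weights $w$ is

$$h_w(x)=\arg\max_{y\text{ valid}}\langle w,\Phi(y)\rangle,\qquad \Phi(y)=\sum_{t=1}^{N}\phi_t(x,y_{t-r},\dots,y_t),$$

with ties broken lexicographically.

Sentences follow an arbitrary distribution. The true labeling $y^*=h_{w^*}(x)$ is the unique maximizer for an unknown $w^*\in\mathbb Z^d$. Entries of $w^*$ and of the features have absolute value at most $2^b$, so the normalized margin may be exponentially small. The goal is to find, with probability $1-\delta$, a vector $w$ with

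$$\operatorname{err}(w):=\Pr\big(h_w(x)\ne y^*\big)\le\varepsilon .$$

We write $n=\max\{d,N,K,b,1/\varepsilon,1/\delta\}$. The learner receives independent pairs $(x,\tilde y)$, where $\tilde y$ is a random annotation of the following kind.

**Definition 3.1.** Let $\kappa\ge2$. An annotator is *$(\ell,\kappa)$-local* if there is a known randomized polynomial-time procedure $\mathrm{Inv}$ that maps $(x,\tilde y)$ and a set $J\subseteq[L]$ to tags $Z\in\mathcal T^J$ and a real weight $\omega$, with two properties.

1. $|\omega|\le\kappa^{|J|}$, and $\mathbb E[\omega\,g(Z)\mid x]=g(y^*_J)$ for every function $g$.
2. Run $\mathrm{Inv}$ on each singleton $\{t\}$ with independent coins, obtaining $(Z_t,\omega_t)$. Given $x$, the positions can be partitioned into blocks of size at most $\ell$ whose outputs are mutually independent. The partition need not be known.

Lemma A.1 verifies the definition in three cases.

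- **(M) Missing mentions.** Each true mention of type $c$ is kept independently with probability $\rho_c\ge\rho$, and is otherwise overwritten by $\mathsf O$. If true mentions have at most $\ell$ tokens, the annotator is $(\ell,2/\rho)$-local.
- **(N) Noisy tags.** Each tag $a$ independently becomes $a'$ with probability $H_{aa'}$. If the absolute row sums of $H^{-1}$ are at most $\kappa_H$, the annotator is $(1,\max\{2,\kappa_H\})$-local.
- **(MN) Both.** Applying (M) and then (N) is $(\ell,2\kappa_H^{\ell}/\rho)$-local.

**Remark:** The sentence "Ada Lovelace met Charles Babbage in London" has the true labeling

$$\text{B-PER}\quad\text{I-PER}\quad\text{O}\quad\text{B-PER}\quad\text{I-PER}\quad\text{O}\quad\text{B-LOC}.$$

Under (M), "Charles Babbage" may be tagged O O, and the annotation then does not distinguish it from "met". Model (M) is a sentence-level form of the assumption in [1] that labeled positives represent their class. The unmatched tokens need not follow the marginal token distribution.

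### 3.2 WEPU Learning

Margin-free perceptron methods normalize each error vector $\Phi(y^*)-\Phi(h_w(x))$ before averaging. The normalized vector depends jointly on all true tags, so $\mathrm{Inv}$ estimates it at cost $\kappa^{L}$. WEPU calls $\mathrm{Inv}$ on only a few positions and lets an earlier tagger supply the rest.

The *state* of $y$ at $t\in\{0,\dots,N\}$ is $\sigma_t(y)=(y_{t-r+1},\dots,y_t)$. For $s<t$ and valid $y$, the *segment* $y[s,t]$ is the string $(y_{s-r+1},\dots,y_t)$. Its feature vector is $\Phi(y[s,t])=\sum_{i=s+1}^t\phi_i$.

Let $F_w(s,t;\sigma,\sigma')$ be the lexicographically first segment of highest $w$-score with end states $\sigma,\sigma'$. The Viterbi algorithm computes it or reports that none exists. A valid labeling $y$ is *$k$-stable* for $w$ if

$$y[s,t]=F_w\big(s,t;\sigma_s(y),\sigma_t(y)\big)\qquad\text{whenever }0<t-s\le k .$$

Let $e_k(w)$ be the probability that $y^*$ is not $k$-stable for $w$. A segment with $t-s=1$ is determined by its end states, so $e_1(w)=0$ for every $w$.

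For a chosen number of rounds $D\ge1$, set

$$\eta=\frac{\varepsilon}{2005\,d^2},\qquad k=\min\Big\{N,\ \Big\lceil 8r\ell\kappa^2\ln\frac{K^rN^2}{\eta}\Big\rceil\Big\},\qquad B=\lceil k^{1/D}\rceil. \tag{1}$$

WEPU has three steps.

1. **Expand.** Start from $w_0=0$. In round $j=1,\dots,D$, cut windows of length at most $B^j$ into at most $B$ pieces of length at most $B^{j-1}$. Apply $\mathrm{Inv}$ to the states at the cut points and fill the pieces using $w_{j-1}$. Train $w_j$ on the resulting weighted segments.
2. **Complete.** For each fresh sentence, compute
$$\hat y\in\arg\max\Big\{S(y):=\sum_{t=1}^L\omega_t\mathbf 1\{Z_t=y_t\}\ :\ y\text{ is }k\text{-stable for }w_D\Big\}. \tag{2}$$
If no labeling is $k$-stable, let $\hat y$ be all $\mathsf O$.
3. **Retrain.** Train the final tagger on the pairs $(x,\hat y)$.

All training uses the perceptron of Lemma A.2.

The quantity $L-S(y)$ is an unbiased estimate of the number of token errors in a single sentence. Optimizing it over all labelings would simply fit the annotation. But stable labelings form an error-correcting code: once two of them diverge, they stay apart for more than $k$ steps. Restricted to this code, the same estimate recovers the whole true labeling with high probability.

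### 3.3 Theoretical Results

Constants in $O(\cdot)$ depend only on $r$ and on the polynomial bounding the time of $\mathrm{Inv}$. All proofs are in the Appendix.

**Theorem 3.1 (Efficient learning).** *For every $(\ell,\kappa)$-local annotator, sentence distribution, target $w^*$ and integer $D\ge1$, WEPU returns with probability at least $1-\delta$ a vector $w$ with $\operatorname{err}(w)\le\varepsilon$. Its running time and sample size are at most*

$$n^{O(D)}\,\kappa^{O(k^{1/D})},\qquad\text{where }k=O\big(\min\{L,\ \ell\kappa^2\log n\}\big).$$

*For suitable $D$, this bound is:*

1. *$n^{O(1)}\exp\big(O(\ell\kappa^2\log^2\kappa)\big)$;*
2. *polynomial in $n$ if $\ell\kappa\le(\log n)^a$ for a constant $a$;*
3. *$n^{O(\log N)}\kappa^{O(1)}$ for all $\ell$ and $\kappa$.*

The number of entity types, the sentence length and the number of missing mentions per sentence may all be polynomially large. Under (M), the coverage rates need not be supplied.

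**Corollary 3.1 (Unknown coverage).** *Under (M), suppose that the bounds $\ell$ and $\rho$ are known but the rates $\rho_c$ are not. Bounds 1 and 2 remain attainable, with $\kappa=2/\rho$, in each of two cases:*

*(a) the class priors $\pi_c$ are known, as in [1];*

*(b) the priors are unknown, and the types fall into a constant number of known groups with a common rate in each group. The constants then also depend on the number of groups.*

We now turn to token-level learning. A *labeled token* is a triple $(x,t,y^*_t)$, with a fresh sentence $x$ and $t$ uniform in $[L]$. The learner sees the whole sentence but only one tag. The *token error* of a predictor $h$ is $\Pr(h(x,t)\ne y_t^*)$. A *token-level query* of tolerance $\tau$ specifies a function $f$ with values in $[-1,1]$ and receives $\mathbb E f(x,t,y^*_t)$ up to an adversarial error of at most $\tau$.

**Assumption (Learning with Errors, LWE [22]).** There are polynomially bounded primes $q=q(\nu)\ge5$ and efficiently samplable integer noise $e$ with $|e|<q/8$ such that the following holds. For uniform $\mathbf s\in\mathbb Z_q^\nu$, polynomially many independent pairs $(\mathbf a,\langle \mathbf a,\mathbf s\rangle+e \bmod q)$ with uniform $\mathbf a$ are computationally indistinguishable from uniform pairs.

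This is the standard decision assumption with a negligible tail of the noise removed.

**Theorem 3.2 (Hardness of token-level learning).** *For each $\nu$ there is a family of instances, indexed by a key, with $r=2$, $C=1$ and all mentions of length one. The values $L$ and $d$ and all entries of the features and weights are polynomial in $\nu$. The class prior does not depend on the key. For a uniformly random key:*

*(a) Under LWE, every polynomial-time algorithm that receives independent labeled tokens and outputs an efficiently computable predictor has expected token error at least $1/2-o(1)$.*

*(b) Unconditionally, every algorithm making at most $2^{\nu/3}$ token-level queries of tolerance $2^{-\nu/3}$ has expected token error at least $1/2-o(1)$ against some valid oracle.*

The positive and unlabeled samples of [1] can be generated from labeled tokens by rejection sampling. Part (a) therefore applies to every efficient method in that model.

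Part (b) also concerns methods that hold whole sentences but use only token averages. The three kinds of risk in CMPU, and the coordinates of their gradients, are such averages. Thus (b) covers gradient descent on the unbiased, non-negative and constrained PU risks, for any network, in the model of bounded per-token gradients and inexact averages. Theorem 3.1 learns the same instances in polynomial time at any constant coverage.

## 4 Conclusion

For linear-chain taggers with short mentions, randomly incomplete annotation can replace complete annotation at polynomial cost. In the worst case, achieving this requires using tags from the same sentence jointly, and no correction of a token-level risk can substitute for that.

Our results are theoretical. We report no experiments, and the polynomials are large. We assume that the target lies in the model class and that omissions are independent, so systematic dictionary bias is not covered. Two questions remain open: whether the running time can be polynomial in $n$, $\ell$ and $1/\rho$ simultaneously, and whether token-level learning is already hard for first-order taggers.

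## Appendix

### Basic Notations

Norms are Euclidean for vectors and spectral for matrices unless marked otherwise.

| Notation | Meaning |
|---|---|
| $\sigma_t^*$ | $\sigma_t(y^*)$ |
| $b'$ | $b+\lceil\log_2(2Nd)\rceil$, so that $\lVert w^*\rVert\le2^{b'}$ |
| $\mathcal V$ | $\{v\in\mathbb Z^d:\langle w^*,v\rangle\ge1,\ \lVert v\rVert_\infty\le2^{b'}\}$ |
| $G$ | $1203\,d^2N^2$ |

Suppose that a segment $P\neq y^*[s,t]$ has end states $\sigma^*_s,\sigma^*_t$. Substituting it into $y^*$ gives a different valid labeling and changes no feature term outside $(s,t]$. Scores are integers and $y^*$ is their unique maximizer. Therefore

$$\Phi(y^*[s,t])-\Phi(P)\in\mathcal V. \tag{3}$$

In particular, this difference is nonzero.

### Lemmas

**Lemma A.1.** *The annotators (M), (N) and (MN) are local with the parameters stated in Section 3.1.*

*Proof.* **(M)** Treat each observed mention meeting $J$ independently. If its type is $c$, retain it with probability $1/(2-\rho_c)$ and give it the factor $(2-\rho_c)/\rho_c$. Otherwise delete it and give it the negative of that factor. Let $Z$ be the resulting tags on $J$ and $\omega$ the product of the factors. Then $|\omega|\le(2/\rho)^{|J|}$.

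Assign the factor 1 to a true mention that was not observed. For each true mention meeting $J$,

$$\mathbb E[\text{factor}\cdot\mathbf 1\{\text{present in }Z\}]=1,\qquad \mathbb E[\text{factor}\cdot\mathbf 1\{\text{absent from }Z\}]=(1-\rho_c)-(1-\rho_c)=0 .$$

Independence gives property 1. For property 2, take as blocks the true mentions and the single $\mathsf O$ positions.

**(N)** Let $m_a=\sum_z|(H^{-1})_{az}|$. If $\tilde y_t=a$, draw $Z_t=z$ with probability $|(H^{-1})_{az}|/m_a$ and use the factor $m_a\operatorname{sign}(H^{-1})_{az}$. Then

$$\mathbb E[\text{factor}\cdot\mathbf 1\{Z_t=z\}]=(HH^{-1})_{y_t^*z}=\mathbf 1\{z=y^*_t\}.$$

Multiply over $t\in J$, and use singletons as blocks.

**(MN)** Let $y'$ be the labeling after (M). Form $J^+$ by adding to $J$ all positions between consecutive elements of $J$ at distance less than $\ell$. Then $|J^+|\le\ell|J|$. Moreover, $y'_{J^+}$ determines which positions of $J$ share a mention, which together with $y'_J$ is all that the procedure for (M) needs.

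Apply the procedure for (N) on $J^+$, apply the procedure for (M) to its output, and multiply the weights. On malformed inputs the second procedure may group the positions of $J$ arbitrarily, which preserves its weight bound. Conditioning on $y'$ and using the two cases above gives property 1. Since $J^+=J$ for singletons, the blocks of (M) give property 2. ∎

**Lemma A.2 (Perceptron with inexact expectations).** *Suppose that each $w\in\mathbb Q^d$ is assigned a random vector $V_w\in\mathcal V\cup\{0\}$ with $\langle w,V_w\rangle\le0$. Suppose that an oracle returns $\mathbb Ef(V_w)$ within $\tau$, for any $w$ and any efficiently computable $f:\mathbb Z^d\to[-1,1]$. Then one can find $w$ with*

$$\Pr(V_w\ne0)\le401\,d^2\tau .$$

*The number of queries and the bit length of $w$ are $\operatorname{poly}(d,b')$, and the time is $\operatorname{poly}(d,b',\log(1/\tau))$.*

*Proof.* Put $\xi=1/(100d)$ and $T=\xi^{-2}$. We maintain an invertible matrix $A$, initially $I$. Write $\bar v=A^{-\top}v/\|A^{-\top}v\|$, with $\bar 0=0$.

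A phase starts from $u_1=0$. For $i=1,\dots,T$, let $w=A^{-1}u_i$ and obtain an estimate $\hat p$ of $p=\Pr(V_w\ne0)$. If $\hat p\le400d^2\tau$, output $w$, which meets the claim. Otherwise estimate

$$g_i=\mathbb E[\bar V_w\mid V_w\neq0],\qquad M_i=\mathbb E[\bar V_w\bar V_w^\top\mid V_w\ne0].$$

Each entry has the form $a/p$, where $|a|\le p$ and one query gives an estimate $\hat a$ of $a$. We have

$$|\hat a/\hat p-a/p|\le2\tau/\hat p\le\xi/(2d).$$

Rounding to the nearest multiple of $\xi/d$ gives $\hat g_i$ and a symmetric $\hat M_i$, each within $\xi$ in norm. Set $u_{i+1}=u_i+\hat g_i$.

Let $g$, $M$ and $\hat M$ be the averages of $g_i$, $M_i$ and $\hat M_i$ over the phase. At its end, replace $A$ by $(I+\hat M)A$. It remains to bound the number of phases.

Since $\langle u_i,A^{-\top}V_w\rangle=\langle w,V_w\rangle\le0$, we have $\langle u_i,g_i\rangle\le0$. Hence $\|u_{i+1}\|\le\sqrt{\|u_i\|^2+1}+\xi$. Induction gives $\|u_{T+1}\|\le\sqrt T+T\xi$, and so $\|g\|\le T^{-1/2}+2\xi=3\xi$.

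Let $\mathcal K=\{w':\langle w',v\rangle\ge0\text{ for all }v\in\mathcal V\}$, and take $u=Aw'$ with $w'\in\mathcal K$. Then $0\le\langle u,\bar v\rangle\le\|u\|$ for all $v\in\mathcal V$, so

$$u^\top Mu\le\|u\|\langle u,g\rangle\le3\xi\|u\|^2 .$$

The matrix $M$ is positive semidefinite with trace 1. Thus $M^2\preceq M$ and $\|(I+M)u\|^2\le(1+9\xi)\|u\|^2$, which gives

$$\|(I+\hat M)u\|\le(1+6\xi)\|u\|. \tag{4}$$

Also $I+\hat M\succeq(1-\xi)(I+M)$, so

$$\det(I+\hat M)\ge(1-\xi)^d(1+\operatorname{tr}M)\ge1.98. \tag{5}$$

For each basis vector $\mathbf e_j$, the cone $\mathcal K$ contains both $w^*$ and $w^*+2^{-b'}\mathbf e_j$. Applying (4) to these two vectors shows that after $R$ phases $\|A\mathbf e_j\|\le2^{2b'+2}(1+6\xi)^R$. By (5) and Hadamard's inequality,

$$1.98^R\le\det A\le2^{(2b'+2)d}\exp(0.06R).$$

Hence $R=O(db')$. Every factor $I+\hat M$ has bounded entries with common denominator $Td/\xi$, so all numbers have polynomial bit length. ∎

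**Lemma A.3 (Expansion).** *Let $w'$ have bit length $\operatorname{poly}(n)$ and satisfy $e_m(w')\le\gamma$, where $0<\gamma<1$. With probability $1-\delta'$, one can find $w$ of bit length $\operatorname{poly}(d,b')$ with $e_{Bm}(w)\le G\gamma$, in time $\operatorname{poly}(n,\kappa^{r(B+1)},1/\gamma,\log(1/\delta'))$.*

*Proof.* Draw $x$, and draw $(s,t)$ uniformly among the at most $N^2$ pairs with $0\le s<t\le N$ and $t-s\le Bm$. Define

$$V_w=\Phi(y^*[s,t])-\Phi\big(F_w(s,t;\sigma^*_s,\sigma^*_t)\big).$$

Optimality of $F_w$ gives $\langle w,V_w\rangle\le0$. By (3), $V_w\in\mathcal V$ whenever the two segments differ. Therefore $e_{Bm}(w)\le N^2\Pr(V_w\ne0)$.

We simulate the oracle of Lemma A.2. Choose cut points $s=t_0<\dots<t_j=t$ with $j\le B$ and gaps at most $m$. Let $J$ be the set of positions of $[L]$ that occur in the states at these points, so $|J|\le r(B+1)$.

Any $z\in\mathcal T^J$ specifies these states. Join consecutive states by $F_{w'}$ to obtain a segment $P(z)$, with end states $\sigma,\sigma'$, and put

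$$V_w(z)=\Phi(P(z))-\Phi\big(F_w(s,t;\sigma,\sigma')\big).$$

If a required segment does not exist, put $V_w(z)=0$.

When $y^*$ is $m$-stable for $w'$, we have $P(y^*_J)=y^*[s,t]$, and hence $V_w(y^*_J)=V_w$. Property 1 of Definition 3.1 now gives

$$\big|\mathbb E[\omega f(V_w(Z))]-\mathbb Ef(V_w)\big|=\big|\mathbb Ef(V_w(y^*_J))-\mathbb Ef(V_w)\big|\le2\gamma .$$

Let $Q$ bound the number of queries. For each query, average $\omega f(V_w(Z))$ over $O(\kappa^{2r(B+1)}\gamma^{-2}\log(Q/\delta'))$ fresh sentences. By Hoeffding's inequality, with probability $1-\delta'$ sampling and numerical rounding add at most $\gamma$ to every answer. Lemma A.2 with $\tau=3\gamma$ completes the proof. ∎

**Lemma A.4 (Completion).** *The labeling $\hat y$ in (2) is computable in polynomial time. If $x$ is such that $y^*$ is $k$-stable for $w_D$, then $\Pr(\hat y\ne y^*\mid x)\le\eta$.*

*Proof.* If $k=N$, the only possible stable labeling is $h_{w_D}(x)$, and both claims follow. Assume $k<N$.

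*Computation.* Call a segment on $[s,s+k]$ admissible if each of its subsegments, itself included, equals $F_{w_D}$ of its own end states. An admissible segment is determined by its two end states. So there are at most $K^{2r}$ for each $s$, and they can be listed.

Form a layered graph on these segments, joining those in consecutive layers that agree on their overlap. Paths through all layers correspond exactly to $k$-stable labelings. Since $S$ is additive over positions, (2) is a longest-path problem in this acyclic graph.

*Correctness.* A *detour* is a segment $y[s,t]$ of a $k$-stable labeling, with $t-s\ge2$, whose states agree with those of $y^*$ at $s$ and $t$ and nowhere in between. Let $\Delta=\{i\in(s,t]:y_i\ne y_i^*\}$, and define the gain of the detour by

$$\Gamma=\sum_{i\in\Delta}\omega_i\big(\mathbf 1\{Z_i=y_i\}-\mathbf 1\{Z_i=y^*_i\}\big).$$

All labelings share the states at $0$ and $N$. Thus, for a $k$-stable $y\ne y^*$, the difference $S(y)-S(y^*)$ is the sum of the gains of its detours. If $\hat y\ne y^*$, some detour therefore has $\Gamma\ge0$. The set of detours depends only on $x$ and $w_D$, so we may take a union bound over it.

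Fix a detour of length $m=t-s$. We have $m>k$, since otherwise stability would make both it and $y^*[s,t]$ equal to $F_{w_D}(s,t;\sigma_s^*,\sigma_t^*)$. Each of its $m-1$ interior states contains a position of $\Delta$, and a position belongs to $r$ states. Hence $|\Delta|\ge(m-1)/r\ge m/(2r)$.

Each summand of $\Gamma$ has mean $-1$ and absolute value at most $\kappa$. Group the summands by the independent blocks of property 2. The group sizes $n_j\le\ell$ add up to $|\Delta|$, so Hoeffding's inequality gives

$$\Pr(\Gamma\ge0\mid x)\le\exp\Big(-\frac{2|\Delta|^2}{\sum_j(2\kappa n_j)^2}\Big)\le\exp\Big(-\frac{m}{4r\ell\kappa^2}\Big).$$

By stability, a detour on $[s,t]$ is determined by its states at the interior points $s+k,s+2k,\dots$. By (1), the number of such detours is at most

$$K^{rm/k}\le\exp\Big(\frac{m}{8r\ell\kappa^2}\Big).$$

Summing over at most $N^2$ intervals and using $m>k$ bounds the failure probability by $N^2\exp(-k/(8r\ell\kappa^2))\le\eta$. ∎

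### Proof of Theorem 3.1

Put $\gamma_j=\eta G^{j-D}$. We have $e_1(w_0)=0\le\gamma_0$. Apply Lemma A.3 $D$ times, each with failure probability $\delta/(D+1)$. This yields $e_{B^j}(w_j)\le\gamma_j$ for all $j$. Since $B^D\ge k$, we obtain $e_k(w_D)\le\eta$. By Lemma A.4, a fresh sentence then has $\hat y=y^*$ with probability at least $1-2\eta$.

For the last step, take $V_w=\Phi(y^*)-\Phi(h_w(x))$. By (3) on $[0,N]$, it satisfies the hypotheses of Lemma A.2, and $\Pr(V_w\ne0)=\operatorname{err}(w)$. Using $\hat y$ in place of $y^*$ changes the expectation of a query by at most $4\eta$. With probability $1-\delta/(D+1)$, averaging over $\operatorname{poly}(n)$ fresh sentences per query adds at most $\eta$ to every answer. Lemma A.2 with $\tau=5\eta$ gives

$$\operatorname{err}(w)\le2005\,d^2\eta=\varepsilon .$$

Since $1/\gamma_0=n^{O(D)}$ and $B+1\le3k^{1/D}$, the total cost is $n^{O(D)}\kappa^{O(k^{1/D})}$. A run that exceeds this bound, or meets a singular matrix, is stopped.

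For bound 1, take $D=2$ and use

$$\sqrt{\ell\kappa^2\log n}\,\log\kappa\le\log n+\ell\kappa^2\log^2\kappa .$$

For bound 2, we have $k=O((\log n)^{2a+1})$. Taking $D=\lceil4a+2\rceil$ gives $k^{1/D}=O(\sqrt{\log n})$, so $\kappa^{O(k^{1/D})}=n^{o(1)}$. For bound 3, take $D=\lceil\log_2N\rceil$, so that $k^{1/D}\le2$. ∎

### Proof of Corollary 3.1

Here $\pi_c$ is the probability that a uniformly chosen token has type $c$. Run WEPU with $\kappa=2/\rho$, accuracy $\varepsilon\rho/(4L)$, failure probability $\delta/3$ and guessed rates $\hat\rho_c\in[\rho,1]$. Its sample bound $m$ does not depend on the guesses.

A sentence has at most $L\pi_c$ mentions of type $c$ in expectation. The sample can therefore be coupled with one annotated at the guessed rates so that the two differ with probability at most

$$mL\sum_c\pi_c|\hat\rho_c-\rho_c|. \tag{6}$$

**(a)** The frequency of tokens annotated with type $c$ is $\pi_c\rho_c$. With probability $1-\delta/3$, estimate all these frequencies within $\delta/(3mLC)$. Divide by $\pi_c$ and clip to $[\rho,1]$, choosing arbitrarily if $\pi_c=0$. Then (6) is at most $\delta/3$.

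**(b)** Try every assignment of group rates from a grid of spacing $\delta/(3mL)$. One assignment makes (6) at most $\delta/3$. So with probability $1-2\delta/3$, some candidate has error at most $\varepsilon\rho/(4L)$. To select a candidate, use the observable criterion

$$\Psi(w)=\mathbb E\sum_{t=1}^L\Big(\mathbf 1\{h_w(x)_t\ne\mathsf O\}+\frac2\rho\,\mathbf 1\{\tilde y_t\ne\mathsf O,\ h_w(x)_t\ne\tilde y_t\}\Big).$$

Given $x$, a correctly tagged position contributes 0 to $\Psi(w)-\Psi(w^*)$. An error at a true $\mathsf O$ contributes 1. An error at a token of type $c$ contributes $2\rho_c/\rho-\mathbf 1\{h_w(x)_t=\mathsf O\}$, which lies in $[1,2/\rho]$. Thus

$$\operatorname{err}(w)\le\Psi(w)-\Psi(w^*)\le(2L/\rho)\operatorname{err}(w).$$

Estimate $\Psi$ within $\varepsilon/4$ for all candidates, with failure probability $\delta/3$. The empirical minimizer has error at most $\varepsilon$.

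In both cases the overhead is polynomial in $m$, $n$ and $1/\rho$. ∎

### Proof of Theorem 3.2

The tagger will decrypt a sequence of bits whose probabilities of being 1 double at each stage. Each bit masks the tags used to decrypt the next, and the first bit is almost never 1.

**The sentences.** For part (a), take $q$ and the noise from the LWE assumption. For part (b), any polynomially bounded prime $q\ge5$ and any noise with $|e|<q/8$ will do, for example $q=5$ and $e=0$. Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$.

The key consists of independent uniform vectors $\mathbf s_1,\dots,\mathbf s_\nu\in\mathbb Z_q^\nu$. To generate a sentence, draw $\zeta$ uniformly from $\{1,\dots,2^{\nu+1}\}$ and set $\beta_j=\mathbf 1\{\zeta\le2^j\}$ for $j=0,\dots,\nu$. For $j\ge1$, encrypt $\beta_j$ as

$$c_j=(\mathbf a_j,z_j),\qquad z_j=\langle \mathbf a_j,\mathbf s_j\rangle+e_j+\beta_j\lfloor q/2\rfloor\bmod q,$$

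with fresh uniform $\mathbf a_j$ and fresh noise $e_j$. The sentence is $x=(\beta_0,c_1,\dots,c_\nu)$.

Let $\theta_j=z_j-\langle \mathbf a_j,\mathbf s_j\rangle$, computed over the integers. Let $U=\{u_1,\dots,u_M\}$ be the set of integers in $[-\nu q^2,q]$ whose residue modulo $q$ lies in $(q/4,3q/4)$. The noise bound gives $\beta_j=\mathbf 1\{\theta_j\in U\}$.

**The labeling.** Identify $\mathsf O$ with 0 and $\mathsf B$ with 1. The true labeling starts with $(\beta_0,\beta_0)$. Stage $j=1,\dots,\nu$ appends the pairs

$$\big(\beta_{j-1},\ \ \beta_{j-1}\oplus\mathbf 1\{\theta_j\in\{u_1,\dots,u_i\}\}\big),\qquad i=1,\dots,M, \tag{7}$$

followed by $(\beta_j,\beta_j)$. We call the second positions in (7) the *test positions* of stage $j$. The labeling ends with a tail of copies of $\beta_\nu$ that fills a fraction $1-1/\nu$ of the sentence. Thus $L=\operatorname{poly}(\nu)$.

**Realizability.** The last pair in (7) is $(\beta_{j-1},\beta_{j-1}\oplus\beta_j)$. Hence every tag obeys a rule

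$$y^*_t=g_t(y^*_{t-2},y^*_{t-1})\oplus\mathbf 1\{p_t>0\},$$

where $g_t$ is a fixed function that returns one of its arguments or their XOR. Here $p_1=2\beta_0-1$. At the $i$th test position of stage $j$ we take $p_t=1-2(\theta_j-u_i)^2$, and elsewhere $p_t=-1$. Each $p_t$ is a nonzero integer.

Let $w^*$ list the monomials of degree at most two in the coordinates of each $\mathbf s_j$. Then $p_t=\langle w^*,\psi_t(x)\rangle$ for an integer vector $\psi_t(x)$ computable without the key. Set $\phi_t=0$ if $t>L$ or if one of its three tags is $\mathsf I$. Otherwise set

$$\phi_t=\begin{cases}\ \ \psi_t(x),&y_t\ne g_t(y_{t-2},y_{t-1}),\\ -\psi_t(x),&y_t=g_t(y_{t-2},y_{t-1}).\end{cases}$$

The true labeling scores $|p_t|$ at every $t\le L$. Any other labeling scores at most $|p_t|$ at each position, and at most 0 at its first deviation. So $y^*$ is the unique maximizer. All dimensions and entries are polynomial in $\nu$.

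**Masking.** Condition on $\beta_j,\dots,\beta_\nu$ and $c_j,\dots,c_\nu$. Then the tag at any one test position of stage $j$ has the same law as $\beta_{j-1}$:

- If $\beta_j=0$, then $\beta_{j-1}=0$ and $\theta_j\notin U$, so both are 0.
- If $\beta_j=1$, then $\beta_{j-1}$ is a fair coin and the indicator in (7) is fixed, so both are fair coins.

In particular, the class prior does not depend on the key. It tends to $1/2$ because of the tail.

**Hybrids.** Let $\mathcal P$ be the law of a labeled token. For $j=0,\dots,\nu$, define $\mathcal P_j$ by generating a labeled token and then making three changes:

1. overwrite the entry $\beta_0$ of the sentence by 0;
2. replace $c_1,\dots,c_j$ by independent uniform pairs;
3. if $t$ is a test position of a stage $i\le j$, replace its tag by $\beta_{i-1}$.

The total variation distance between $\mathcal P$ and $\mathcal P_0$ is at most $2^{-\nu-1}$. The law $\mathcal P_\nu$ does not depend on the key. Under it, the sentence is independent of the position and the tag, and tail tags are fair coins. So every predictor has error at least $(1-1/\nu)/2$ under $\mathcal P_\nu$.

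Let $\Lambda_j$ be the following randomized map. On input $(\mathbf a,z)$, it samples as for $\mathcal P_j$, except that it sets $c_j=(\mathbf a,\ z+\beta_j\lfloor q/2\rfloor \bmod q)$. It is efficient and uses only $\mathbf s_{j+1},\dots,\mathbf s_\nu$. We claim that

$$\Lambda_j(\text{uniform pair})\sim\mathcal P_j,\qquad\Lambda_j(\text{LWE pair with secret }\mathbf s_j)\sim\mathcal P_{j-1}. \tag{8}$$

The first identity is immediate. In the second, the two procedures differ only when $t$ is a test position of stage $j$, where $\Lambda_j$ outputs the tag $\beta_{j-1}$. In both procedures the entries of the sentence before $c_j$ are independent of everything else. The masking property therefore shows that the joint laws agree.

**Part (a).** By (8) and LWE, polynomially many samples from $\mathcal P_0$ and from $\mathcal P_\nu$ are computationally indistinguishable. Indeed, a reduction picks $j$ uniformly, draws $\mathbf s_{j+1},\dots,\mathbf s_\nu$ itself, and applies $\Lambda_j$ to its input pairs. This loses only a factor $\nu$ in advantage. By the total variation bound, the same indistinguishability holds for $\mathcal P$ and $\mathcal P_\nu$.

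Now run the learner, with its time bound enforced, and test its predictor on one further sample. This is an efficient test. Its probability of error under $\mathcal P$ is therefore at least $(1-1/\nu)/2$ minus a negligible quantity.

**Part (b).** Write $\mathcal Pf$ for the expectation of a query $f$ under $\mathcal P$. Fix $f$, $j$ and $\mathbf s_{j+1},\dots,\mathbf s_\nu$. Put

$$\varphi(\mathbf a,z)=\mathbb Ef\big(\Lambda_j(\mathbf a,z+e)\big),\qquad X_{\mathbf a}=\varphi(\mathbf a,\langle \mathbf a,\mathbf s_j\rangle)-\mathbb E_z\,\varphi(\mathbf a,z),$$

where $\mathbb E_z$ averages over $\mathbb Z_q$. By (8), $\mathcal P_{j-1}f-\mathcal P_jf=\mathbb E_{\mathbf a}X_{\mathbf a}$.

If $\mathbf a$ and $\mathbf a'$ are linearly independent, their inner products with a uniform $\mathbf s_j$ are independent and uniform, so $\mathbb E_{\mathbf s_j}X_{\mathbf a}X_{\mathbf a'}=0$. Two uniform vectors are dependent with probability at most $2q^{1-\nu}$, and $|X_{\mathbf a}|\le2$. By the Cauchy–Schwarz inequality,

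$$\mathbb E_{\mathbf s_j}|\mathcal P_{j-1}f-\mathcal P_jf|\le\sqrt{8q^{1-\nu}}\le7\cdot2^{-\nu}.$$

Summing over $j$ and including the step from $\mathcal P$ to $\mathcal P_0$ gives

$$\mathbb E_{\text{key}}|\mathcal Pf-\mathcal P_\nu f|\le8\nu2^{-\nu}. \tag{9}$$

Let $\tau=2^{-\nu/3}$. The oracle answers $\mathcal P_\nu f$ whenever this is within $\tau$ of the truth, and answers exactly otherwise.

Fix the learner's coins and consider its run on the answers $\mathcal P_\nu f$. Its queries and its output $h$ in this run do not depend on the key. Append the query $\mathbf 1\{h(x,t)\ne y\}$. By (9), Markov's inequality and a union bound, all these answers are within $\tau$ of the truth except with probability

$$(2^{\nu/3}+1)\cdot8\nu\,2^{-2\nu/3}=o(1).$$

Outside this event the actual run is the same run, and $h$ has token error at least $(1-1/\nu)/2-\tau$. Averaging over the coins proves (b). ∎
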